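# Minimax posterior contraction for high-dimensional regression with mixed-type outcomes and unknown latent dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of $q$ dependent binary and continuous outcomes on $p$ covariates in a latent Gaussian model whose coefficient matrix $B$ has $s_0$ non-zero rows. Ghosh and Deshpande (2025) give the squared posterior contraction rate $s_0q\log p/n$ for this model. We show that a spike-and-slab LASSO prior with an added row indicator attains $s_0(q+\log p)/n$. The result concerns the exact posterior and allows the latent covariance matrix to be unknown and dense. It covers their whole growth regime, where it gains a factor of $q$ and is minimax optimal. We also prove that their element-wise prior cannot make this gain. Our rate contains no term for the roughly $q^2/2$ covariance parameters, even though these are not orthogonal to $B$. We remove that term through a leave-one-out analysis of the integrated likelihood.

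## 1 Introduction

Clinical and ecological studies often record many outcomes on each unit, some as measurements and others as yes-or-no indicators. A convenient joint model starts from a Gaussian vector $z_i\sim\mathcal N_q(B^\top x_i,\Omega^{-1})$, reports its continuous coordinates, and reports only the signs of the rest. When $p$ and $q$ both grow with $n$, we would like to know how accurately the posterior locates $B$ and how much is lost by not knowing $\Omega$.

For a related mixed-type model with fixed $q$, Wang et al. (2025) obtained the squared rate $s_0\log p/n$, where $s_0$ is the number of relevant covariates. Ghosh and Deshpande (2025), henceforth GD, let $q$ diverge. They work in the regime

$$q=n^b\ \ (0<b<1/2),\qquad \log p\gtrsim q\log n,\qquad(\log p)^2=o(n),\qquad s_0\log p=o(n),\tag{1}$$

and their main theorem gives the squared Frobenius rate $s_0q\log p/n$. This rate pays for finding each relevant covariate $q$ times.

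We prove three results.

- **The minimax rate.** With a row indicator in the prior, the posterior contracts at squared rate $s_0(q+\log p)/n$ (Theorem 1). The only growth condition is $s_0(\log p+q\log n)+q^2\log n=o(n)$, and $\Omega$ need not be sparse. In regime (1) the rate is $s_0\log p/n$, the same as for a single outcome.
- **Matching lower bounds.** No estimator does better, even if it knows $\Omega$. The element-wise prior of GD cannot improve on $s_0q\log p/n$ (Theorem 2).
- **More outcomes.** When $\Omega$ is sparse, the posterior of $B$ remains consistent for $q$ almost as large as $n/\log n$ (Proposition 1).

The main obstacle is the nuisance parameter. The usual prior-mass argument adds $q^2\log n/n$ to the squared rate, which can far exceed the target. With binary outcomes the scores for $B$ and $\Omega$ are generally correlated, and $\Omega$ cannot be integrated out explicitly. We show that integrating it out shifts each row of the score for $B$ by only $O(q^{3/2})$. This is below the sampling noise as long as $q^2\le n$.

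Section 2 describes the model and priors. Section 3 states the results and compares them with earlier work, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Modeling Mixed-type Responses

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed and let $q=q_c+q_b\ge2$. Independently for each $i$,

$$z_i\sim\mathcal N_q(B^\top x_i,\Sigma),\qquad y_{ik}=\begin{cases}z_{ik},&k\le q_c,\\ \mathbb 1(z_{ik}\ge0),&k>q_c,\end{cases}$$

where $\Sigma=\Omega^{-1}$. This is the model of GD. For $q_c=0$ it is the multivariate probit model (Chib and Greenberg, 1998). We write $X$ and $Y$ for the matrices with rows $x_i^\top$ and $y_i^\top$, and $S(B)$ for the set of non-zero rows of $B$.

Fix constants $\kappa\ge2$ and $\tau\ge1$. Signs carry no information about scale, so we take $\Sigma$ in the convex set

$$\mathcal S=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \ \Sigma_{kk}=1\text{ for }k>q_c\}.$$

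### 2.1 Prior specification

Put $T=q+\log p$ and fix $\gamma\ge2$ and $\theta\in(0,1)$. Independently, each row of $B$ is *active* with prior odds $e^{-\gamma T}$ and is zero otherwise. The entries of an active row are independent with the spike-and-slab LASSO density of Ročková and George (2018),

$$\psi(\beta)=\theta\frac{\lambda_1}2e^{-\lambda_1|\beta|}+(1-\theta)\frac{\lambda_0}2e^{-\lambda_0|\beta|},\qquad\lambda_0=\sqrt n,\quad n^{-1}\le\lambda_1\le1.$$

Penalizing a model by its dimension plus the cost of selecting it follows Gao et al. (2020). The prior does not use $s_0$.

Independently of $B$, we give $\Sigma$ a prior on $\mathcal S$. We have two examples in mind.

A **smooth prior** has Lebesgue density proportional to $e^{\varphi}$ on $\mathcal S$, where $\varphi$ is twice continuously differentiable, $\|\nabla\varphi\|_F\le\tau q^{3/2}$ and $\|\nabla^2\varphi\|_{\rm op}\le\tau q$. This includes the uniform prior. For large enough $\tau$, it also includes the restriction to $\mathcal S$ of an inverse-Wishart density with identity scale and $O(q)$ degrees of freedom.

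The **sparse prior** is the one in GD, rescaled to respect the unit variances. A precision matrix receives $\text{Exponential}(\xi_1)$ diagonal entries and off-diagonal entries from $\eta\,\text{Laplace}(\xi_1)+(1-\eta)\,\text{Laplace}(\xi_0)$. Here $\xi_1$ is fixed, $\eta\asymp\log q/(nq)$ and $\xi_0^2\gtrsim nq/\log q$. We condition its eigenvalues to lie in $[\kappa^{-1/2},\kappa^{1/2}]$, invert it, and rescale the binary coordinates to unit variance.

## 3 Theoretical Results

We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the true parameters $(B_0,\Sigma_0)$. We write $\Pi$ for the prior and $\Pi(\cdot\mid Y)$ for the posterior given the observed outcomes. Let $D_n$ be a sequence such that

$$\Pi\big(\|\Sigma-\Sigma_0\|_F^2\le D_n/n\big)\ge e^{-D_n}.\tag{2}$$

### 3.1 Posterior contraction of $B$

We assume the following.

- **(A1)** $p\to\infty$, $s_0\ge1$, and $N_n:=s_0(\log p+q\log n)+D_n=o(n)$.
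- **(A2)** $|x_{ij}|\le\tau$. There are integers $m=m_n$ with $N_n\ll mT\ll n$, and $\delta_n\to0$, such that for every $m$-sparse unit vector $u$ and every $I\subseteq\{1,\dots,n\}$,
$$\frac1n\sum_{i=1}^n(x_i^\top u)^2\ge\frac1\tau,\qquad\frac1n\sum_{i\in I}(x_i^\top u)^2\le\tau\Big(\sqrt{|I|/n}+\delta_n\Big).$$
- **(A3)** $S_0=S(B_0)$ has $s_0$ elements and $\lambda_1\sum_{j,k}|(B_0)_{jk}|\le\tau s_0(\log p+q\log n)$. Each column of $B_0$ that belongs to a binary outcome has Euclidean norm at most $\tau$.
- **(A4)** $\Sigma_0\in\mathcal S$ has eigenvalues in $[2/\kappa,\kappa/2]$.

Assumption (A2) is a sparse eigenvalue condition that also prevents a few observations from dominating the design. It holds with probability tending to one for independent sub-Gaussian rows with bounded entries and well-conditioned second moments.

The $\ell_1$ condition in (A3) follows from the corresponding condition of GD if $\lambda_1=1/n$. The column bound prevents the binary outcomes from becoming deterministic, while allowing individual linear predictors to be unbounded.

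These assumptions are not nested with those of GD, who impose neither the column bound nor the second inequality in (A2). Section A.10 shows that some bound on binary signals is necessary. It also shows that their design condition has to be replaced, because no design satisfies it in regime (1).

**Lemma 1 (Prior concentration for $\Sigma$).**

(a) *Under (A4), a smooth prior satisfies (2) with $D_n=Cq^2\log n$.*

(b) *Suppose $\Omega_0$ has eigenvalues in $[2\kappa^{-1/2},\kappa^{1/2}/2]$ and $s^\Omega$ non-zero entries above the diagonal, with $(q+s^\Omega)\log n=o(n)$. Then the sparse prior satisfies (2) with $D_n=C(q+s^\Omega)\log n$.*

We use these values of $D_n$ from now on. In particular, (1) implies (A1) for a smooth prior. Suprema below are over all true parameters satisfying the stated assumptions.

**Proposition 1 (Contraction under any prior on $\Sigma$).** *Under (2) and (A1)–(A4), there is a constant $M$ such that*
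$$\sup\ \mathbb E_0\,\Pi\Big(\|B-B_0\|_F>M\sqrt{N_n/n}\ \text{ or }\ |S(B)|>MN_n/T\ \Big|\ Y\Big)\to0.$$

For the sparse prior, this gives consistency whenever $s_0\log p+(s_0q+s^\Omega)\log n=o(n)$. Thus $q\ll\sqrt n$ is not needed. The rate still contains $D_n$, however. Our main result removes both this term and the factor $\log n$.

**Theorem 1 (Minimax posterior contraction for $B$).** *Give $\Sigma$ a smooth prior and assume (A1)–(A4). There is $\gamma_0=\gamma_0(\kappa,\tau,\theta)$ such that, for every fixed $\gamma\ge\gamma_0$ and a sufficiently large constant $M$,*
$$\sup_{B_0,\Sigma_0}\mathbb E_0\,\Pi\Big(\|B-B_0\|_F>M\epsilon_n\ \text{ or }\ |S(B)|>2s_0\ \Big|\ Y\Big)\to0,\qquad\epsilon_n^2=\frac{s_0(q+\log p)}n.$$

The proof has three steps. First, we confine the posterior to sparse matrices and a Frobenius ball of small constant radius (Section A.4). Second, we show that the observed log-likelihood is strongly concave there, with constants free of $q$ (Section A.5). Third, we bound the score for $B$ after $\Sigma$ has been integrated out (Sections A.6 and A.7). Unlike GD, we do not first prove contraction given the latent variables, because their posterior law differs from their sampling law.

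**Theorem 2 (Lower bounds).** *Fix $\Sigma_0$ and assume (2), (A1), (A2) and (A4). There is a constant $c>0$ with the following properties.*

(a) *If $s_0\le\sqrt p$, then for large $n$ every estimator $\hat B$, even one that uses $\Sigma_0$, satisfies*
$$\sup_{B_0\text{ satisfying (A3)}}\mathbb P_0\big(\|\hat B-B_0\|_F\ge c\,\epsilon_n\big)\ge1/2.$$

(b) *Suppose instead that all $pq$ entries of $B$ have independent spike-and-slab LASSO priors, with $\lambda_1$ fixed and $\theta+\lambda_0^{-2}=o\{1/(npq)\}$. If $D_n=o(s_0q\log p)$, then some $B_0$ satisfying (A3) has*
$$\mathbb E_0\,\Pi\big(\|B-B_0\|_F^2\le c\,s_0q\log p/n\ \big|\ Y\big)\to0.$$

A posterior contraction rate is also attained by a point estimator (Ghosal et al., 2000, Theorem 2.5). Part (a) therefore shows that Theorem 1 is optimal throughout regime (1).

The tuning in part (b) is implied by Assumption (A6) of GD. In regime (1), the condition on $D_n$ holds for the sparse prior with $\Omega_0=I$, and for a smooth prior whenever $s_0\to\infty$. So the gain in Theorem 1 requires a change of prior.

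We now compare $\epsilon_n^2$ with other rates in the literature.

*Continuous outcomes.* With independent Gaussian errors, the minimax squared rate is $s_0\{q+\log(ep/s_0)\}/n$ (Lounici et al., 2011), and Gao et al. (2020) attain it with a posterior. With unknown covariance, the joint squared rate of Ning et al. (2020) contains $q^2\log n/n$. That of Shen and Deshpande (2025) is $\max\{q,s^\Omega,s^B\}\log(p\vee q)/n$, where $s^B$ counts non-zero entries. Proposition 1 is a mixed-type counterpart of these results. Jeong and Ghosal (2021) remove the nuisance term in Gaussian models under further conditions.

*Discrete outcomes.* Chakraborty et al. (2021) allow large $q$ in the probit model but use composite likelihoods and fixed $p$. Huang and Kang (2026) obtain a rate governed by the total parameter count in a low-rank mixture model. Li and Lu (2026) prove a sparse Bernstein–von Mises theorem for a single outcome. Gaussian approximations of a $d$-dimensional posterior typically need $d^2\ll n$ (Katsevich, 2025), which here would mean $q^4\ll n$.

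To our knowledge, Theorem 1 is the first minimax contraction result for $B$ under the full mixed-type or multivariate probit likelihood with diverging $q$.

### 3.2 Posterior contraction of $\Omega$

The same argument controls the precision matrix.

**Theorem 3 (Posterior contraction for $\Omega$).** *Under the conditions of Theorem 1, for a sufficiently large constant $M$,*
$$\sup_{B_0,\Sigma_0}\mathbb E_0\,\Pi\big(\|\Omega-\Omega_0\|_F>M(q/\sqrt n+\epsilon_n)\ \big|\ Y\big)\to0.$$

For dense $\Omega_0$, the squared rate stated by GD is $q^2\log q/n$. Theorem 3 removes the logarithm when $s_0T\lesssim q^2$. It does not exploit sparsity of $\Omega_0$.

### 3.3 Variable selection

Omitting a row of $B_0$ causes an error at least as large as that row's norm. Theorem 1 therefore gives the following.

**Corollary 1 (Sure screening with bounded model size).** *Under the conditions of Theorem 1, suppose every non-zero row of $B_0$ has norm greater than $M\epsilon_n$. Then, uniformly,*
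$$\mathbb E_0\,\Pi\big(S_0\subseteq S(B),\ |S(B)|\le2s_0\ \big|\ Y\big)\to1.$$

The screening result of GD concerns individual entries and does not limit false positives. Corollary 1 concerns covariates and allows at most $s_0$ false selections.

## 4 Discussion

Throughout regime (1), neither thresholding the outcomes nor having to learn their dependence changes the order of the error in $B$. The extra factor of $q$ in the earlier rate comes from selecting entries one at a time.

Our analysis has limits. The threshold $\gamma_0$ depends on the constants in the assumptions, and the prior on $\Sigma$ uses an eigenvalue bound. We do not know whether Theorem 1 holds for dense $\Sigma_0$ when $q\gg\sqrt n$, or for the sparse prior when $D_n\gg s_0T$. Finally, our results describe the posterior distribution and make no claim about algorithms for computing it.

---

# Supplementary Materials

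## A Proofs

### A.1 Preliminaries

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean or Frobenius norm. Positive constants $c,C$ depend only on $\kappa,\tau,\theta$. In Section A.2 they may also depend on the sparse prior's constants, and in Section A.4 on $\gamma$. All bounds are uniform in the true parameters.

Let $\mathbb V$ be the space of symmetric $q\times q$ matrices with zero diagonal entries at the binary coordinates. Its dimension is $d\le q^2$. A *direction* is a pair $v=(H,A)\in\mathbb R^{p\times q}\times\mathbb V$. It moves the mean and covariance of $z_i$ in the direction $w=(H^\top x_i,A)$. We call $H$ and $v$ *sparse* if $H$ has at most $m$ non-zero rows. In that case (A2) gives $\|XH\|^2\le Cn\|H\|^2$. Put $\mu_i=B_0^\top x_i$.

We use the following standard facts.

**Concentration and nets.** Call $\xi$ sub-exponential if $\mathbb Ee^{c|\xi|}\le2$. By Bernstein's inequality, a sum of $n$ conditionally sub-exponential martingale differences exceeds $C\sqrt{nt}$ in absolute value with probability at most $2e^{-t}$, for $t\le n$. The unit sphere in $\mathbb R^k$ has a net of size $5^k$ on which every linear form attains half its maximum absolute value. A net of size $9^k$ does the same for quadratic forms.

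**Packings** (Massart, 2007, Lemmas 4.7 and 4.10). The cube $\{\pm1\}^k$ contains $e^{ck}$ points at mutual Hamming distance at least $k/4$. For $k\le p/4$, there are $(p/k)^{ck}$ subsets of $\{1,\dots,p\}$ of size $k$ whose symmetric differences have size at least $k/2$.

**Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). Let $\pi$ have density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\lambda I$. Then

$$\operatorname{Var}_\pi f\le\lambda^{-1}\pi\|\nabla f\|^2,\qquad\pi(f-\pi f)^4\le C\lambda^{-2}\pi\|\nabla f\|^4.\tag{3}$$

The first bound is due to Brascamp and Lieb (1976), and the second follows by applying it to $(f-\pi f)^2$. For $1$-Lipschitz $f$ and smooth $u>0$,

$$\frac{\operatorname{Cov}_\pi(f,u)}{\pi u}\le\frac1\lambda\left\{\frac{\pi(\|\nabla u\|^2/u)}{\pi u}\right\}^{1/2}.\tag{4}$$

Indeed, the left side is at most the Wasserstein distance between $u\pi/\pi u$ and $\pi$. The transport and log-Sobolev inequalities bound that distance by the right side (Bakry and Émery, 1985; Otto and Villani, 2000).

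**Likelihood ratios.** Let $p_{\mu,\Sigma}$ be the density of one observation and let $\rho_0=1/(10\kappa)$. For $\|\Sigma-\Sigma_0\|\le\rho_0$ and $\alpha\in\{-4,-1,8\}$,

$$\mathbb E_0(p_{\mu,\Sigma}/p_{\mu_i,\Sigma_0})^\alpha(y_i)\le\exp\{C\|\mu-\mu_i\|^2+C\|\Sigma-\Sigma_0\|^2\}.\tag{5}$$

By conditional Jensen, it suffices to check this for the latent Gaussians. Write $a=\mu-\mu_i$ and let $t_k$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. The Gaussian moment is
$$\exp\Big[\tfrac{\alpha(\alpha-1)}2a^\top\{\alpha\Sigma_0+(1-\alpha)\Sigma\}^{-1}a\Big]\prod_kt_k^{(1-\alpha)/2}\{\alpha+(1-\alpha)t_k\}^{-1/2},$$
and each factor of the product is $\exp O\{(t_k-1)^2\}$.

Let $R$ be the likelihood ratio of the whole sample against the truth. Suppose that on a set $\mathcal B$ we have $\|\Sigma-\Sigma_0\|\le\rho_0$ and $\|X(B-B_0)\|^2+n\|\Sigma-\Sigma_0\|^2\le t$. Jensen's inequality and (5) give $\mathbb E_0\{\int_{\mathcal B}R\,d\Pi/\Pi(\mathcal B)\}^{-1}\le e^{Ct}$. By Markov's inequality,

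$$\mathbb P_0\Big(\int R\,d\Pi\ge\Pi(\mathcal B)e^{-Ct}\Big)\ge1-e^{-t}.\tag{6}$$

### A.2 Proof of Lemma 1

(a) Within $\Sigma_0+\mathbb V$, the set $\mathcal S$ lies between the balls of radii $n^{-1/2}$ and $\kappa\sqrt q$ around $\Sigma_0$. The function $\varphi$ varies by at most $Cq^2$ on $\mathcal S$. So the smaller ball has prior mass at least $e^{-Cq^2}(\kappa\sqrt{nq})^{-d}$, which suffices because $q\le n$ under (A1).

(b) Consider the entries before truncation. The diagonal entries and true edges all lie within $n^{-1/2}$ of their true values with probability at least $e^{-C(q+s^\Omega)\log n}$. The other entries all come from the spike with probability at least $(1-\eta)^{q^2}\ge c$. Given this, their sum of squares is at most $Cq^2/\xi_0^2\le Cq\log q/n$ with probability at least $1/2$.

On these events the draw is within squared distance $C(q+s^\Omega)\log n/n=o(1)$ of $\Omega_0$. It therefore lies in the truncation set, and truncation only increases the probability of the events. Inversion followed by rescaling is $C$-Lipschitz in Frobenius norm on that set and maps $\Omega_0$ to $\Sigma_0$. ∎

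### A.3 Information retained after thresholding

The next proof uses the covariance splitting of Barber and Kolar (2018, Lemma 4.5), who proved the first bound for sign vectors. See also Zou and Vershynin (2026).

**Lemma 2.** *Let $y$ have density $p_{\mu,\Sigma}$ with $\Sigma\in\mathcal S$, and put $\tilde y=y-\mathbb Ey$. For $a\in\mathbb R^q$ and $A\in\mathbb V$,*
$$\mathbb Ee^{a^\top\tilde y}\le e^{C\|a\|^2},\qquad\operatorname{Var}(\tilde y^\top A\tilde y)\le C\|A\|^2.$$

*Proof.* Write $z=\mu+G+G'$ with independent $G\sim\mathcal N(0,\Sigma-\kappa^{-1}I)$ and $G'\sim\mathcal N(0,\kappa^{-1}I)$. Then $\tilde y=U+V$, where $U=y-\mathbb E(y\mid G)$ and $V=\mathbb E(y\mid G)-\mathbb Ey$.

Given $G$, the coordinates of $U$ are independent, centered and uniformly sub-Gaussian. Up to an additive constant, $V_k$ equals $G_k$ or $\Phi\{\sqrt\kappa(\mu_k+G_k)\}$. So $V$ is a centered $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration now gives the first bound.

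The diagonal of $A$ involves only continuous coordinates, so it contributes a Gaussian quadratic form with variance at most $C\|A\|^2$. For $A$ with zero diagonal, conditioning on $G$ gives
$$\mathbb E(U^\top AU)^2\le C\|A\|^2,\qquad\mathbb E(U^\top AV)^2\le C\,\mathbb E\|AV\|^2.$$
Two applications of the Gaussian Poincaré inequality give $\operatorname{Var}(V^\top AV)\le C\,\mathbb E\|AV\|^2\le C\|A\|^2$. ∎

The mean $\mathbb E_BY$ does not depend on $\Sigma\in\mathcal S$. Let $d_n^2$ be the squared Hellinger distance averaged over the $n$ observations. Let $\mathcal I(v)$ be the Fisher information of the sample at the truth in direction $v$.

**Lemma 3.** *For sparse $v=(H,A)$ and $\Sigma\in\mathcal S$:*

(i) $\langle XH,\ \mathbb E_{B_0+H}Y-\mathbb E_0Y\rangle\ge cn\|H\|\min(\|H\|,1)$;

(ii) $d_n^2\{(B_0,\Sigma),(B_0,\Sigma_0)\}\ge c\min(\|\Sigma-\Sigma_0\|^2,1)$;

(iii) $cn\|v\|^2\le\mathcal I(v)\le Cn\|v\|^2$.

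*Proof.* (i) Suppose $\|H\|\le1$, and let $h$ be column $k$ of $H$. A continuous column contributes $\|Xh\|^2\ge n\|h\|^2/\tau$.

For a binary column, let $I$ be the set of $i$ with $|\mu_{ik}|>K$ or $|x_i^\top h|>K\|h\|$. By (A2) and (A3), $|I|\le Cn/K^2$. For a large constant $K$, (A2) then gives $\sum_{i\notin I}(x_i^\top h)^2\ge n\|h\|^2/(2\tau)$. Each term
$$x_i^\top h\,\{\Phi(\mu_{ik}+x_i^\top h)-\Phi(\mu_{ik})\}$$
is non-negative, and for $i\notin I$ it is at least $\Phi'(2K)(x_i^\top h)^2$. Summing over columns proves (i) for $\|H\|\le1$. The general case follows because $t\mapsto\langle XH,\mathbb E_{B_0+tH}Y\rangle$ is non-decreasing.

(ii) Put $A=\Sigma-\Sigma_0$. Form $A^{(i)}$ by setting row and column $k$ to zero whenever $k$ is binary and $|\mu_{ik}|>K$. For large $K$, each $k$ is removed for at most $n/4$ values of $i$. Hence $\sum_i\|A^{(i)}\|^2\ge n\|A\|^2/2$.

At $B=B_0$, the covariance of $y_{ik}$ and $y_{il}$ depends on $\Sigma$ only through $\Sigma_{kl}$. Its derivative in $\Sigma_{kl}$ is:

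- $1$, if both coordinates are continuous;
- $\Phi'(\mu_{ik})$, if only $k$ is binary;
- the bivariate normal density with correlation $\Sigma_{kl}$ at $(\mu_{ik},\mu_{il})$, if both are binary (Plackett, 1954).

All of these are at least $c$ on the retained coordinates. So $F=\tilde y_i^\top A^{(i)}\tilde y_i$ satisfies

$$\frac d{dt}\mathbb E_{B_0,\Sigma_0+tA}F\ge c\|A^{(i)}\|^2,\qquad\operatorname{Var}_{B_0,\Sigma_0+tA}F\le C\|A^{(i)}\|^2\qquad(0\le t\le1).\tag{7}$$

Suppose two laws give $F$ variances $V_0,V_1$ and means that differ by $\Delta$. Centering $F$ at the midpoint of the means and applying Cauchy–Schwarz gives
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac{\Delta^2}{2V_0+2V_1+\Delta^2}.$$
By (7), this is at least $c\min(\|A^{(i)}\|^2,1)\ge c\|A^{(i)}\|^2/\max(\|A\|^2,1)$. Averaging over $i$ proves (ii).

(iii) The upper bound holds for the latent data, and hence for $Y$. Apply the Cramér–Rao inequality to $\langle XH,Y\rangle$. Part (i) and Lemma 2 give $\mathcal I(v)\ge cn\|H\|^2$. In the same way, (7) gives $\mathcal I(0,A)\ge cn\|A\|^2$. Since $\mathcal I^{1/2}$ is a seminorm,
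$$\mathcal I(0,A)\le2\mathcal I(v)+2\mathcal I(H,0)\le2\mathcal I(v)+Cn\|H\|^2\le C\,\mathcal I(v).\qquad∎$$

### A.4 Proof of Proposition 1

Write $N=N_n$. Let $\mathcal B$ be the event that $S(B)=S_0$, every entry of $B$ is within $n^{-1/2}$ of its true value, and $\|\Sigma-\Sigma_0\|^2\le D_n/n$. Since $\psi(\beta)\ge\theta e^{-\lambda_1|\beta|}/(2n)$, (A3) and (2) give $\Pi(\mathcal B)\ge e^{-CN}$. By (6), $\int R\,d\Pi\ge e^{-C_0N}$ with probability $1-o(1)$. Fubini's theorem then gives, for any set $\mathcal A$ and test $\chi$,

$$\mathbb E_0\Pi(\mathcal A\mid Y)\le o(1)+\mathbb E_0\chi+e^{C_0N}\int_{\mathcal A}\mathbb E_{B,\Sigma}(1-\chi)\,d\Pi.\tag{8}$$

We have $\Pi(|S(B)|\ge k)\le p^ke^{-\gamma Tk}\le e^{-Tk}$. Taking $k=\lceil(C_0+1)N/T\rceil$ and $\chi=0$ proves the claim about $|S(B)|$. Note that $k+s_0\le CN/T\le m$.

Next, let $\chi$ reject if $\langle XU,Y-\mathbb E_0Y\rangle>C_1\sqrt{nN}$ for some unit matrix $U$ with at most $k+s_0$ non-zero rows. Lemma 2 and a union bound over $(5^qp)^{k+s_0}\le e^{CN}$ net points give $\mathbb E_0\chi\to0$ for large $C_1$.

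Suppose $|S(B)|\le k$ and $\|B-B_0\|>M\sqrt{N/n}$, and take $U=(B-B_0)/\|B-B_0\|$. By Lemma 3(i), the statistic has mean at least $cM\sqrt{nN}$ under $(B,\Sigma)$. For large $M$, Lemma 2 bounds the type II error by $e^{-cM^2N}$, uniformly over $\Sigma\in\mathcal S$. Now apply (8). ∎

In Sections A.5–A.8 and the next lemma, the prior on $\Sigma$ is smooth, so $q^2\log n=o(n)$.

**Lemma 4.** *For every fixed $\rho\in(0,1)$, $\mathbb E_0\Pi(\|\Sigma-\Sigma_0\|>\rho\mid Y)\to0$.*

*Proof.* Take a $1/n$-net of $\{\Sigma\in\mathcal S:\|\Sigma-\Sigma_0\|>\rho\}$ with $e^{Cq^2\log n}=e^{o(n)}$ points $\Sigma'$. By Lemma 3(ii), each $(B_0,\Sigma')$ is at $d_n$-distance at least $c\rho$ from the truth.

For independent observations and an alternative at $d_n$-distance $r$, there is a test with both errors at most $e^{-cnr^2}$, uniformly over the ball of radius $cr$ around that alternative (Ghosal and van der Vaart, 2007, Lemma 2). Let $\chi$ be the maximum of these tests over the net.

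Comparison with the latent Gaussians gives
$$d_n\{(B,\Sigma),(B_0,\Sigma')\}\le C\big(n^{-1/2}\|X(B-B_0)\|+\|\Sigma-\Sigma'\|\big).$$
So the balls cover every $(B,\Sigma)$ with $\|\Sigma-\Sigma_0\|>\rho$ that Proposition 1 does not already exclude. Since $N=o(n)$, (8) finishes the proof. ∎

### A.5 Curvature of the observed log-likelihood

Bohr and Nickl (2021) also exploit log-concavity after localizing a posterior, and Chak et al. (2026) study strong concavity for a single probit outcome. We need concavity jointly in $B$ and $\Sigma$, uniformly in $q$.

Consider one observation with parameters $\mu\in\mathbb R^q$ and $\Sigma\in\mathcal S$. Let $\ell=\log p_{\mu,\Sigma}(y)$, and let $\langle\cdot\rangle$ denote expectation over $z$ given $y$. The unobserved coordinates are Gaussian restricted to an orthant, so (3) applies with $\lambda=1/\kappa$.

Put $\zeta=\Omega(z-\mu)$ and, for $w=(a,A)$, put $r_w=a+A\zeta$. The successive derivatives of the latent log-density are

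$$\begin{aligned}
Q_w&=a^\top\zeta+\tfrac12\{\zeta^\top A\zeta-\operatorname{tr}(\Omega A)\},\\
Q_{ww'}&=-r_w^\top\Omega r_{w'}+\tfrac12\operatorname{tr}(\Omega A\Omega A'),\\
Q_{ww'w''}&=r_{w'}^\top\Omega A\Omega r_{w''}+r_w^\top\Omega A'\Omega r_{w''}+r_w^\top\Omega A''\Omega r_{w'}-\operatorname{tr}(\Omega A\Omega A'\Omega A'').
\end{aligned}$$

With $\bar Q_w=Q_w-\langle Q_w\rangle$, differentiating under the integral gives

$$\begin{aligned}
\partial_w\ell&=\langle Q_w\rangle,\qquad\partial_w\partial_{w'}\ell=\langle Q_{ww'}+\bar Q_w\bar Q_{w'}\rangle,\\
\partial_w\partial_{w'}\partial_{w''}\ell&=\langle Q_{ww'w''}+\bar Q_wQ_{w'w''}+\bar Q_{w'}Q_{ww''}+\bar Q_{w''}Q_{ww'}+\bar Q_w\bar Q_{w'}\bar Q_{w''}\rangle.
\end{aligned}\tag{9}$$

Define $|w|_*=\|a\|+\|A\|+\|A\langle\zeta\rangle\|$. Applying (3) to each coordinate of $A\zeta$ gives $\langle\|r_w\|^4\rangle\le C|w|_*^4$. Since $\nabla_zQ_w=\Omega r_w$, it also gives $\langle\bar Q_w^4\rangle\le C|w|_*^4$. Hölder's inequality in (9) yields

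$$|\partial_w\partial_{w'}\ell|\le C|w|_*|w'|_*,\qquad|\partial_w\partial_{w'}\partial_{w''}\ell|\le C|w|_*|w'|_*|w''|_*.\tag{10}$$

For observation $i$, let $\ell_i$ be its log-likelihood and let $\zeta_i$ be $\langle\zeta\rangle$ at the truth. The $\zeta_i$ are independent, and they are uniformly sub-Gaussian by conditional Jensen. Put
$$e_i(v)=\|H^\top x_i\|+\|A\|+\|A\zeta_i\|.$$

Now move from the truth along $tu$, $0\le t\le1$, where $u=(H',A')$ and $\|A'\|\le\rho_0$. Since $\langle\zeta\rangle=\nabla_\mu\ell$, (10) gives
$$\Big\|\frac d{dt}\langle\zeta\rangle\Big\|\le C\{e_i(u)+\|\langle\zeta\rangle-\zeta_i\|\}.$$
By Gronwall's inequality, $\|\langle\zeta\rangle-\zeta_i\|\le Ce_i(u)$. So along the whole path,

$$|(H^\top x_i,A)|_*\le e_i(v)+C\|A\|\,e_i(u).\tag{11}$$

Let $L(B,\Sigma)=\varphi(\Sigma)+\sum_i\ell_i(B,\Sigma)$.

**Lemma 5 (Local strong concavity).** *There are a constant $\rho\in(0,\rho_0]$ and an event $\mathcal G$ with $\mathbb P_0(\mathcal G)\ge1-e^{-cn}$ on which*

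$$cn\|v\|^2\le-\partial_v^2L(B_0+H',\Sigma_0+A')\le Cn\|v\|^2\tag{12}$$

*for all sparse $v$ and all sparse $(H',A')$ with $\|H'\|,\|A'\|\le\rho$. On $\mathcal G$, the same bounds hold for every $L-\ell_i$.*

*Proof.* Fix a small $\delta>0$. The constants $C$ in this proof do not depend on $\delta$.

*Small sets of observations.* For a unit vector $b$, $\mathbb E_0\exp\{c\sum_{i\in I}(b^\top\zeta_i)^2\}\le2^{|I|}$. There are at most $e^{2\sqrt{kn}}$ sets $I$ of size $k$. A union bound over these sets and a net shows that, outside probability $n9^qe^{-\delta n}$,
$$\sum_{i\in I}(b^\top\zeta_i)^2\le Cn\big(\sqrt{|I|/n}+\delta\big)\quad\text{for all }I\text{ and all unit }b.$$
Summing over the rows of $A$ and using (A2), we obtain for all $I$ and all sparse $v$

$$\sum_{i\in I}e_i(v)^2\le Cn\big(\sqrt{|I|/n}+\delta\big)\|v\|^2.\tag{13}$$

*The Hessian at the truth.* Fix a sparse unit $v$. By (10), $|\partial_v^2\ell_i|\le Ce_i(v)^2$. At most $C\delta^2n$ indices have $\|H^\top x_i\|>1/\delta$. By (13) and (A2), they contribute at most $C\delta n$ to both $\sum_i|\partial_v^2\ell_i|$ and its expectation.

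The remaining terms are independent and sub-exponential, with a constant depending on $\delta$. Their sum is within $\delta n$ of its mean outside probability $2e^{-c(\delta)n}$. A union bound over $p^m9^{mq+d}=e^{o(n)}$ net points gives
$$\Big|\sum_i\partial_v^2\ell_i(B_0,\Sigma_0)+\mathcal I(v)\Big|\le C\delta n\quad\text{for all sparse unit }v.$$

*Moving away from the truth.* Let $\rho=\min(\delta^2,\rho_0)$. For $u=(H',A')\ne0$ as in the statement, put $\bar e_i=e_i(v)+e_i(u/\|u\|)$. By (10) and (11), along the path,
$$|\partial_v^2\ell_i|\le C\bar e_i^2,\qquad|\partial_u\partial_v^2\ell_i|\le C\rho\,\bar e_i^3.$$
By (13), at most $C\delta^2n$ indices have $\bar e_i>1/\delta$, and their $\bar e_i^2$ sum to at most $C\delta n$. The other indices change the second derivative by at most $C(\rho/\delta)\sum_i\bar e_i^2\le C\delta n$.

Finally, $\varphi$ contributes $O(q)=o(n)$. Deleting one observation changes the second derivative by at most $C\bar e_i^2\le C\delta n$, again by (13). For small $\delta$, Lemma 3(iii) gives the result. ∎

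Fix this $\rho$, and let $\mathcal K\subset\mathcal S$ be the ball of radius $\rho$ around $\Sigma_0$ in $\Sigma_0+\mathbb V$. By polarization, (12) also bounds mixed second derivatives in unit directions by $Cn$. Let $\nu^H$ be the probability measure on $\mathcal K$ with density proportional to $e^{L(B_0+H,\cdot)}$, and let $G_n=\|\nabla_\Sigma L(B_0,\Sigma_0)\|$.

**Lemma 6.** *For $0<u\le n/2$, $\mathbb P_0\{G_n>C\sqrt{n(q^2+u)}\}\le2e^{-u}$. On $\mathcal G$, for sparse $H$ with $\|H\|\le\rho$,*
$$\nu^H(\|\Sigma-\Sigma_0\|>t)\le e^{-cnt^2}\quad\text{whenever }t\ge C\big(G_n/n+\|H\|+q/\sqrt n\big).$$

*Proof.* For unit $A$, the score $\langle Q_{(0,A)}\rangle$ at the truth is centered and sub-exponential, by conditional Jensen. Bernstein's inequality, a net, and $\|\nabla\varphi\|\le\tau q^{3/2}$ prove the first claim.

By (12), the gradient of $L(B_0+H,\cdot)$ at $\Sigma_0$ has norm at most $G_n+Cn\|H\|$. Normalize $e^L$ to equal one at $\Sigma_0$. It is then at most $e^{-cn\|\Sigma-\Sigma_0\|^2}$ on $\{\|\Sigma-\Sigma_0\|>t\}$, so its integral there is at most $e^{-cnt^2}(C/n)^{d/2}$.

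By (12) and Jensen's inequality, its integral over a cube of side $n^{-1/2}$ centered at $\Sigma_0$ is at least $e^{-Cd}n^{-d/2}$. The ratio is at most $e^{Cd-cnt^2}$, and $d\le q^2$. ∎

### A.6 Derivative bounds for one observation

A dimension-free bound in each direction of $\mathbb V$ would give $Cq$ in parts (ii) and (iii) below. The improvement to $C\sqrt q$ is what lets us cover every $b<1/2$ in (1).

**Lemma 7.** *Let $B=B_0$, $\Sigma\in\mathcal K$ and $\|w\|\le1$. Then:*

(i) $\mathbb E_0|\partial_w\ell_i|^8\le C$, *and hence* $\mathbb E_0\|\nabla_\Sigma\ell_i\|^8\le Cq^8$;

(ii) $\mathbb E_0\|\nabla_\Sigma\partial_w\ell_i\|^2\le Cq$;

(iii) *the $d\times d$ matrix* $\nabla_\Sigma^2\,\mathbb E_0\partial_w\ell_i$ *has Frobenius norm at most* $C\sqrt q$.

*Proof.* Let $\tilde{\mathbb E}$ draw $y_i$ from its true law and then draw $z$ from its conditional law under $\Sigma$. The resulting law of $z$ has density $(p_{\mu_i,\Sigma_0}/p_{\mu_i,\Sigma})(y_i)$ relative to $\mathcal N(\mu_i,\Sigma)$. By (5), this density is bounded in $L^2$.

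All Gaussian $L^k$ norms of polynomials of degree at most two are equivalent, with dimension-free constants. So for such a polynomial $P$, Cauchy–Schwarz gives

$$(\tilde{\mathbb E}|P|^k)^{1/k}\le C_k\{\mathbb E_{\mathcal N(\mu_i,\Sigma)}P^2\}^{1/2}.\tag{14}$$

In particular, $Q_w$, $\bar Q_w$, $\|r_w\|$ and $\|\zeta\|/\sqrt q$ have bounded moments of each fixed order under $\tilde{\mathbb E}$. Also $\|\tilde{\mathbb E}\zeta\zeta^\top\|_{\rm op}\le C$. Conditional Jensen now gives (i).

By (9) and (3),
$$\|\nabla_\Sigma\partial_w\ell_i\|\le C+C\langle\|r_w\|^2\rangle^{1/2}\langle\|\zeta\|^2\rangle^{1/2},$$
which gives (ii).

For (iii), take $w'=(0,A')$ and $w''=(0,A'')$ in (9). We bound the expectation of each term as a bilinear form in $(A',A'')$. Let $E_1,\dots,E_d$ be an orthonormal basis of $\mathbb V$, and define $U\in\mathbb R^d$ by $U_j=\bar Q_{(0,E_j)}$. By (14), $\tilde{\mathbb E}(b^\top U)^4\le C\|b\|^4$ for all $b$.

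*The first two terms.* The form $\operatorname{tr}(PA'P'A'')$ has Frobenius norm at most $\|P\|\|P'\|$. Up to signs and the order of the arguments, these two terms are sums of such forms, with $(P,P')$ equal to
$$(\tilde{\mathbb E}\zeta\zeta^\top,\ \Omega A\Omega),\qquad(\tilde{\mathbb E}[\zeta r_w^\top]\Omega,\ \Omega),\qquad(\Omega A\Omega,\ \Omega),\qquad(\tilde{\mathbb E}[\bar Q_w\zeta\zeta^\top],\ \Omega).$$
In each pair, one matrix has norm at most $C\sqrt q$ and the other has norm at most $C$. For the second pair, use $\tilde{\mathbb E}\zeta r_w^\top=(\tilde{\mathbb E}\zeta)a^\top+(\tilde{\mathbb E}\zeta\zeta^\top)A$. For the last pair, use $\tilde{\mathbb E}\bar Q_w=0$ and (14), which give
$$\tilde{\mathbb E}[\bar Q_w\zeta^\top J\zeta]=\tilde{\mathbb E}[\bar Q_w\{\zeta^\top J\zeta-\operatorname{tr}(\Omega J)\}]\le C\|J\|$$
for every symmetric $J$.

*The third and fourth terms.* By duality, $\|\tilde{\mathbb E}[fU]\|^2\le C\,\tilde{\mathbb E}f^2$ for every scalar $f$. Since $\tilde{\mathbb E}U=0$, the squared norm of each term is at most
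$$C\sum_j\tilde{\mathbb E}(r_w^\top\Omega E_j\zeta)^2\le C\,\tilde{\mathbb E}\|r_w\|^2\|\zeta\|^2\le Cq.$$

*The last term.* This is the matrix $\tilde{\mathbb E}[\bar Q_wUU^\top]$. Let $J$ be a symmetric $d\times d$ matrix with $\|J\|=1$. Since $\nabla_zU_j=\Omega E_j\zeta$, we have $\|\nabla_z(U^\top JU)\|\le C\|JU\|\|\zeta\|$. Apply (3) given $y_i$, followed by Hölder's inequality:
$$\tilde{\mathbb E}[\bar Q_wU^\top JU]\le C(\tilde{\mathbb E}\bar Q_w^2)^{1/2}(\tilde{\mathbb E}\|JU\|^4)^{1/4}(\tilde{\mathbb E}\|\zeta\|^4)^{1/4}\le C\sqrt q.$$
Here $\tilde{\mathbb E}\|JU\|^4\le C$ by Minkowski's inequality over the rows of $J$. ∎

### A.7 The integrated score

Write $\nu=\nu^0$ and define
$$\Lambda(H)=\log\int_{\mathcal K}e^{L(B_0+H,\Sigma)}\,d\Sigma,\qquad\Psi=\nabla\Lambda(0)=\nu[\nabla_BL(B_0,\cdot)].$$
We analyze $\Psi$ by deleting one observation at a time. Leave-one-out arguments are a familiar tool, and Sáenz and Sur (2026) apply them to posteriors in single-outcome generalized linear models.

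**Lemma 8 (Integrated score bound).** *With $\mathbb P_0$-probability tending to one, every row of $\Psi$ has norm at most $C\sqrt{nT}$.*

*Proof.* Fix $B=B_0$. All gradients below are with respect to $\Sigma$.

Let $\nu_i$ have density proportional to $e^{L-\ell_i}$ on $\mathcal K$, and let $\mathcal G_i\supseteq\mathcal G$ be the event that $L-\ell_i$ satisfies (12). Neither depends on $y_i$. On $\mathcal G_i$, the measure $\nu_i$ satisfies (3) and (4) with $\lambda=cn$. With $R_i(\Sigma)=(p_{\mu_i,\Sigma}/p_{\mu_i,\Sigma_0})(y_i)$, Bayes' rule and Jensen's inequality give

$$\nu f-\nu_if=\frac{\operatorname{Cov}_{\nu_i}(f,R_i)}{\nu_iR_i},\qquad\frac1{\nu_iR_i}\le\nu_i(R_i^{-1}).\tag{15}$$

Write $\|\cdot\|_{(k)}$ for the $L^k$ norm over $y_i$ under its true law, with the other observations fixed. By (5) and Lemma 7(i), uniformly over $\Sigma\in\mathcal K$ and unit $A$,

$$\|R_i^{-1}\|_{(4)}\le C,\qquad\|\partial_AR_i\|_{(4)}\le C,\qquad\big\|\,\|\nabla R_i\|\,\big\|_{(4)}\le Cq.\tag{16}$$

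By (9)–(11), the first three derivatives of $\ell_i$ in sparse unit directions are bounded on $\mathcal K$ by a fixed polynomial in $n$ and $\|\zeta_i\|$. Events of probability $e^{-cn}$ therefore contribute only $O(e^{-c'n})$ to their expectations. We use this without further comment. In particular, $\mathbb E_0L$ satisfies (12) at $B=B_0$.

*Step 1: a variance inequality.* Let $\Sigma^*$ be obtained by drawing $Y\sim\mathbb P_0$ and then drawing from $\nu$. We claim that every deterministic smooth vector-valued function $\Gamma$ satisfies

$$\mathbb E\|\Gamma(\Sigma^*)-\mathbb E\Gamma(\Sigma^*)\|^2\le\frac Cn\sup_{\mathcal K}\|\nabla\Gamma\|^2,\tag{17}$$

where $\|\nabla\Gamma\|$ is the Frobenius norm of the Jacobian.

Work on $\mathcal G_i$, and let $f$ be a coordinate of $\Gamma$. If $\|h(y_i)\|_{(4/3)}\le1$, then (16) shows that $\Sigma\mapsto\mathbb E_0[hR_i(\Sigma)]$ is $C$-Lipschitz. By (3),
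$$\mathbb E_{y_i}[h\operatorname{Cov}_{\nu_i}(f,R_i)]=\operatorname{Cov}_{\nu_i}(f,\mathbb E_0[hR_i])\le\frac Cn(\nu_i\|\nabla f\|^2)^{1/2}.$$
By duality, the right side bounds $\|\operatorname{Cov}_{\nu_i}(f,R_i)\|_{(4)}$. Then (15) and (16) give
$$\|\nu f-\nu_if\|_{(2)}^2\le Cn^{-2}\,\nu_i\|\nabla f\|^2.$$
Sum over the coordinates of $\Gamma$. Off $\mathcal G_i$, use instead that $\Gamma$ varies by at most $2\rho\sup\|\nabla\Gamma\|$ on $\mathcal K$. The Efron–Stein inequality yields
$$\mathbb E_0\|\nu\Gamma-\mathbb E_0\nu\Gamma\|^2\le\sum_i\mathbb E_0\|\nu\Gamma-\nu_i\Gamma\|^2\le\frac Cn\sup\|\nabla\Gamma\|^2.$$
Applying (3) to $\nu$ on $\mathcal G$ gives the same bound for $\mathbb E_0\,\nu\|\Gamma-\nu\Gamma\|^2$. Adding the two proves (17).

*Step 2: replacing $\Sigma^*$ by its mean.* Let $v$ be a unit direction, either of the form $(0,A)$ or of the form $(H,0)$ with one non-zero row. Put
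$$f_i=\partial_v\ell_i,\qquad g_i=\mathbb E_0f_i,\qquad g=\sum_ig_i,\qquad\bar\Sigma=\mathbb E\Sigma^*.$$
Lemma 7 applies to $f_i$, up to a constant, because $|x_{ij}|\le\tau$. We claim that

$$\Big|\mathbb E_0\,\nu\Big(\sum_if_i\Big)-g(\bar\Sigma)\Big|\le Cq^{3/2}.\tag{18}$$

By independence, $\mathbb E_0\,\nu_i(f_i-g_i)=0$. On $\mathcal G_i$, (15) and (3) give
$$|(\nu-\nu_i)(f_i-g_i)|\le\frac Cn\,(\nu_i\|\nabla f_i-\nabla g_i\|^2)^{1/2}\,(\nu_i\|\nabla R_i\|^2)^{1/2}\,\nu_i(R_i^{-1}).$$
Apply Hölder's inequality in $y_i$ with exponents $2,4,4$. By Lemma 7(ii) and (16), the expectation is at most $Cq^{3/2}/n$. Summing over $i$ shows that $\mathbb E_0\,\nu(\sum_if_i)$ is within $Cq^{3/2}$ of $\mathbb Eg(\Sigma^*)$.

Next,
$$\mathbb Eg(\Sigma^*)-g(\bar\Sigma)=\int_0^1\mathbb E\big\langle\nabla g\{\bar\Sigma+t(\Sigma^*-\bar\Sigma)\},\ \Sigma^*-\bar\Sigma\big\rangle\,dt.$$
The second factor has mean zero, so we may center the first. Apply Cauchy–Schwarz, and then (17) to both factors. The first has Jacobian norm at most $Cn\sqrt q$ by Lemma 7(iii). The second has Jacobian norm $\sqrt d\le q$. The integral is therefore at most $Cq^{3/2}$ in absolute value, which proves (18).

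*Step 3: the bias.* Let $\chi:\mathcal K\to[0,1]$ be a $C$-Lipschitz cutoff that equals one on $\{\|\Sigma-\Sigma_0\|\le\rho/2\}$ and vanishes on the boundary. Integration by parts gives
$$\nu(\nabla L)=\nu\{(1-\chi)\nabla L\}-\nu(\nabla\chi).$$
Apply Lemma 6 with $H=0$, $t=\rho/2$ and $u$ a small multiple of $n$. It shows that the first term has exponentially small expectation, so $\|\mathbb E_0\,\nu(\nabla L)\|\le C$.

Now use (18) for all unit $v=(0,A)$, together with $\|\nabla\varphi\|\le\tau q^{3/2}$. This gives $\|\nabla\mathbb E_0L(\bar\Sigma)\|\le Cq^{3/2}$. Also $\nabla\mathbb E_0L(\Sigma_0)=\nabla\varphi(\Sigma_0)$. Strong concavity of $\mathbb E_0L$ then implies
$$\|\bar\Sigma-\Sigma_0\|\le Cq^{3/2}/n.$$

For the rest of the proof, let $v=(H,0)$ with one non-zero row. Then $g(\Sigma_0)=0$, and $g$ is $Cn$-Lipschitz. By (18),

$$|\mathbb E_0\langle\Psi,H\rangle|\le Cq^{3/2}\le C\sqrt{nT}.\tag{19}$$

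*Step 4: the fluctuations.* Put $F_i=\sum_{l\ne i}f_l$, so that
$$\langle\Psi,H\rangle=\nu_iF_i+\xi_i,\qquad\xi_i=\nu f_i+(\nu-\nu_i)F_i.$$
Fix the other observations in $\mathcal G_i$. Then $F_i$ is $Cn$-Lipschitz. We show that $\xi_i$ is sub-exponential in $y_i$.

Let $\bar P$ be the law of $y_i$ when $\Sigma\sim\nu_i$ and $y_i\sim p_{\mu_i,\Sigma}$. In this joint model, $\nu$ is the conditional law of $\Sigma$ given $y_i$. So $\nu f_i$ is the conditional expectation of the latent score $x_i^\top H\zeta$. Given $\Sigma$, that score is a centered Gaussian with bounded variance. Hence $\nu f_i$ is sub-Gaussian under $\bar P$.

Let $\mathcal A=\{y_i:(\nu-\nu_i)F_i>t\}$, and let $u(\Sigma)$ be its probability under $p_{\mu_i,\Sigma}$. Put $\bar u=\nu_iu=\bar P(\mathcal A)$, and suppose $\bar u>0$. Then
$$t\bar u\le\int_{\mathcal A}(\nu-\nu_i)F_i\,d\bar P=\operatorname{Cov}_{\nu_i}(F_i,u).$$
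For unit $A$ we have $\partial_Au=\mathbb E_\Sigma[Q_{(0,A)}\mathbb 1_{\mathcal A}]$, and $Q_{(0,A)}$ is sub-exponential under $\Sigma$. Jensen's inequality conditional on $\mathcal A$ gives $\|\nabla u\|\le Cu\log(e/u)$. The function $u\log^2(e/u)$ is concave on $(0,1]$, so (4) yields
$$t\le C\big\{\nu_i[u\log^2(e/u)]/\bar u\big\}^{1/2}\le C\log(e/\bar u).$$
The same argument applies to $-F_i$. Hence $\bar P(|\xi_i|>t)\le Ce^{-ct}$.

For any event $\mathcal E$ concerning $y_i$, Cauchy–Schwarz and (5) give $\mathbb P_0(\mathcal E)^2\le C\,\mathbb P_\Sigma(\mathcal E)$ for all $\Sigma\in\mathcal K$. Averaging over $\nu_i$ gives $\mathbb P_0(\mathcal E)^2\le C\bar P(\mathcal E)$. So $\xi_i\mathbb 1_{\mathcal G_i}$ is sub-exponential under $\mathbb P_0$, conditionally on the other observations.

Let $\Delta_i=\mathbb E_0(\cdot\mid y_1,\dots,y_i)-\mathbb E_0(\cdot\mid y_1,\dots,y_{i-1})$. Since $\nu_iF_i$ does not involve $y_i$,
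$$\langle\Psi,H\rangle-\mathbb E_0\langle\Psi,H\rangle=\sum_i\Delta_i(\xi_i\mathbb 1_{\mathcal G_i})+\sum_i\Delta_i(\xi_i\mathbb 1_{\mathcal G_i^c}).$$
By Jensen's inequality, the first sum has conditionally sub-exponential martingale increments. The second sum has $L^1$ norm at most $e^{-cn}$. Bernstein's and Markov's inequalities, together with (19), give
$$\mathbb P_0\big(|\langle\Psi,H\rangle|>C\sqrt{nT}\big)\le2e^{-3T}+e^{-cn}.$$
Take a union bound over the $p$ rows and a net for each, at most $5^qp\le e^{2T}$ directions in all. The result follows because $T\to\infty$ and $T=o(n)$. ∎

### A.8 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Put $H=B-B_0$ and
$$\mathcal L=\{|S(B)|+s_0\le m,\ \ \|H\|\le\rho,\ \ \Sigma\in\mathcal K\}.$$
By Proposition 1 and Lemma 4, $\mathbb E_0\Pi(\mathcal L^c\mid Y)\to0$. Work on $\mathcal G$ and the event in Lemma 8. No constant $c$ or $C$ below depends on $\gamma$.

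For $H$ as in $\mathcal L$, (12) shows that $L(B_0+tH,\Sigma)+cnt^2\|H\|^2$ is jointly concave in $(t,\Sigma)\in[0,1]\times\mathcal K$. By Prékopa's theorem, $\Lambda(tH)+cnt^2\|H\|^2$ is concave in $t$. This gives the upper bound in

$$\langle\Psi,H\rangle-Cn\|H\|^2\le\Lambda(H)-\Lambda(0)\le\langle\Psi,H\rangle-cn\|H\|^2.\tag{20}$$

The lower bound follows from (12) and Jensen's inequality under $\nu$.

Define $W(B)=\prod_{j,k}\psi(B_{jk})/\psi(0)$. On the model with active set $S$ of size $s$, the prior density is proportional to $e^{-\gamma Ts}\psi(0)^{qs}W(B)$, with a normalizing constant that does not depend on $S$. Moreover, $c\sqrt n\le\psi(0)\le\sqrt n$, and $\log\psi$ is $\sqrt n$-Lipschitz. Since $H$ has at most $s+s_0$ non-zero rows, Lemma 8 gives
$$|\langle\Psi,H\rangle|+\Big|\log\frac{W(B)}{W(B_0)}\Big|\le C\sqrt{nT(s+s_0)}\,\|H\|.$$
Combining this with (20),

$$e^{-CT(s+s_0)-Cn\|H\|^2}\le\frac{e^{\Lambda(H)}W(B)}{e^{\Lambda(0)}W(B_0)}\le e^{CT(s+s_0)-cn\|H\|^2}.\tag{21}$$

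We integrate (21) against $e^{-\gamma Ts}\psi(0)^{qs}\,dB_S$.

For the posterior denominator, keep only $S=S_0$ and entries within $n^{-1/2}$ of their true values. The volume of this cube cancels $\psi(0)^{qs_0}$ up to a factor $c^{qs_0}$. So the denominator is at least $e^{-(\gamma+C_2)Ts_0}$.

For the numerator, a Gaussian integral bounds the contribution of model $S$ to $\mathcal L\cap\{\|H\|\ge t\}$ by
$$e^{-\gamma Ts}\,n^{qs/2}\,e^{CT(s+s_0)-cnt^2}(C/n)^{qs/2}\le e^{-(\gamma-C_2)Ts+C_2Ts_0-cnt^2},$$
after enlarging $C_2$ if needed.

There are at most $e^{Ts}$ models of size $s$. For $\gamma\ge\gamma_0:=4C_2+3$, summing over $s\ge k$ gives
$$\Pi\big(\mathcal L,\ \|H\|\ge t,\ |S(B)|\ge k\ \big|\ Y\big)\le2\exp\{(\gamma+2C_2)Ts_0-(\gamma-C_2-1)Tk-cnt^2\}.$$
With $(k,t)=(2s_0,0)$, the right side is at most $2e^{-Ts_0}$. The same holds with $(k,t)=(0,M\epsilon_n)$ for large $M$. Since $Ts_0\to\infty$, the theorem follows. ∎

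*Proof of Theorem 3.* By Theorem 1 and Lemma 4, we may restrict to $\mathcal L\cap\{\|H\|\le M\epsilon_n\}$. Given $B$ and the event $\Sigma\in\mathcal K$, the posterior of $\Sigma$ is $\nu^H$. Apply Lemma 6 with $u=T$ and with $t$ a large multiple of $q/\sqrt n+\epsilon_n$. Finally, $\|\Omega-\Omega_0\|\le\kappa^2\|\Sigma-\Sigma_0\|$ on $\mathcal S$. ∎

### A.9 Proof of Theorem 2

(a) We follow the Gaussian argument of Lounici et al. (2011). If $q\ge\log p$, take a packing of sign matrices on $s_0$ fixed rows. Otherwise, take a packing of $s_0$-subsets and place their indicators in the first column. Since $s_0\le\sqrt p$, either choice gives $e^{cs_0T}$ matrices.

Rescale them to have norm $\delta\epsilon_n$. They then satisfy (A3) and are $c\delta\epsilon_n$-separated. Thresholding cannot increase Kullback–Leibler divergence, so the pairwise divergences are at most $Cn\delta^2\epsilon_n^2=C\delta^2s_0T$. For a small constant $\delta$, Fano's inequality gives the claim.

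(b) We compare prior masses, as in Castillo (2008). Let $B_0$ equal $a=\delta\sqrt{\log p/n}$ throughout $s_0$ rows and zero elsewhere. It satisfies (A3).

Let $\mathcal A=\{\|B-B_0\|^2\le s_0qa^2/8\}$. On $\mathcal A$, at least half of the $s_0q$ entries in those rows exceed $a/2$. For each entry this has prior probability at most $\theta+e^{-\lambda_0a/2}\le2/p$. Hence
$$\Pi(\mathcal A)\le2^{s_0q}(2/p)^{s_0q/2}\le e^{-s_0q\log p/3}.$$

The prior mean of $\|XB\|^2$ is at most $Cnpq(\theta\lambda_1^{-2}+\lambda_0^{-2})=o(1)$. So with prior probability at least $1/2$,
$$\|X(B-B_0)\|^2\le2+C\delta^2s_0q\log p.$$
By (2) and (6), $\int R\,d\Pi\ge\exp\{-C(\delta^2s_0q\log p+D_n)\}$ with probability tending to one. Since $\mathbb E_0\int_{\mathcal A}R\,d\Pi=\Pi(\mathcal A)$, a small constant $\delta$ gives $\mathbb E_0\Pi(\mathcal A\mid Y)\to0$. ∎

### A.10 Two remarks on the assumptions

*Binary signals must be restricted.* Suppose a binary outcome depends on a single covariate with values $\pm1$ and is independent of the other outcomes. Under either coefficient $\log n$ or $\log n+1$, all $n$ responses agree with the covariate's sign with probability tending to one. No procedure can distinguish the two values. Both are allowed by the $\ell_1$ condition of GD.

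*The design condition.* GD require bounded entries and a uniform lower eigenvalue bound for every set of fewer than $n$ columns. Let $k=\lfloor(n-1)/2\rfloor$, suppose $p\ge4k$, and take a packing of $(p/k)^{ck}$ subsets of size $k$. By averaging over random signs, each subset has a signed indicator $u$ with $\|Xu\|^2\le Cnk$.

Their eigenvalue bound makes these images $c\sqrt{nk}$-separated. A ball of radius $C\sqrt{nk}$ in $\mathbb R^n$ contains at most $C^n$ such points. Hence $p=O(n)$, which contradicts (1). For this reason (A2) constrains only $m$-sparse vectors, with $m\log p=o(n)$.
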